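\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}

\title{Direction Recovery without Rescaling:\\ The Angle Bound via a Sum of Two Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary classifier is commonly obtained by taking the sign of a real-valued predictor. Vijaykumar and Lazar Reich bounded its excess risk by $\norm{f^*}\sin\theta$, where $f^*$ is the conditional expectation of the label and $\theta$ is the angle between the predictor and $f^*$. Their proof applies a surrogate risk bound to every rescaling of the predictor and then optimizes. In this paper, we give a proof that uses neither step. We cut $f^*$ into two pieces, according to whether the predictor has the wrong sign or the right one. The first has norm at least the excess risk, the second has norm at least $\norm{f^*}\cos\theta$, and adding the squares gives the theorem. The same two inequalities yield the best possible bound in terms of $\norm{f^*}$ and $\theta$.
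\end{abstract}

\section{Introduction}

Most methods for predicting a label $Y\in\{-1,1\}$ from features $X$ fit a real-valued function $f$ and report its sign. Their guarantees usually come in two stages. One shows that $f$ is close to $f^*=\E[Y|X]$, and then converts this into a bound on the excess classification risk
\[
\ex(f)=\P(Y\ne\sign f)-\P(Y\ne\sign f^*).
\]

\citet{VLR} showed that it is enough for $f$ to be close to $f^*$ in direction. Their main result, Theorem 1 of their paper, is
\begin{equation}\label{eq:main}
\ex(f)\le\norm{f^*}\sin\theta,
\end{equation}
where $\theta$ is the angle between $f$ and $f^*$ in $L^2(\P)$. Although no regression error appears in this statement, its proof passes through the regression errors of a whole family of predictors.

In this paper, we prove \eqref{eq:main} directly. Correlation with $f^*$ can only be earned where the two signs agree. To reach correlation $\cos\theta$, that region must hold at least a fraction $\cos^2\theta$ of $\norm{f^*}^2$. This leaves at most a fraction $\sin^2\theta$ for the region where the signs differ, and all of the excess risk is incurred there.

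The statement needs one clarification. It is printed for all angles, but for $Y\equiv1$ and $f\equiv-1$ it would read $1\le\sin\pi$. What the original argument establishes is \eqref{eq:main} with $\theta$ capped at $\pi/2$. We prove exactly this statement, and we show that the cap is necessary at every obtuse angle.

\subsection{Outline}

Section 2 contains the proof, which is complete in Section 2.4, followed by its consequences: the optimal form of \eqref{eq:main} and a version under a margin condition. In Section 3, we also shorten the proof of the same authors' bound on the angle produced by constrained least squares. The appendix concerns only the consequences.

\subsection{Related Work}

The standard link between classification and least squares is the comparison inequality
\begin{equation}\label{eq:plugin}
\ex(g)\le\norm{g-f^*}.
\end{equation}
\citet{VLR} take it from the theory of surrogate losses of \citet{BJM}. It also has a short textbook proof \citep[Theorem 2.2]{DGL}, and we share with that proof the classical formula for $\ex$ as an integral over the region of disagreement.

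Closest to our argument in technique is the second moment inequality $\P(Z>0)\ge(\E Z)^2/\E Z^2$, valid when $\E Z>0$. For the margin $Z=Yf$ of a majority vote, it is known as the C-bound \citep{Lacasse}. That bound controls the total risk. We use a weighted form of the same Cauchy--Schwarz step to control the excess risk.

Finally, angles also govern regret in linear optimization. \citet[Lemma 1]{BFL} show, by a semidefinite relaxation, that the worst regret from using the wrong cost vector is the sine of its angle to the true one, again capped at $\pi/2$. A related bound appears in \citet[proof of Proposition 4.1]{ELL}. Like \eqref{eq:plugin}, it is obtained by estimating the difference of two vectors. Our proof assumes none of these results.

\section{Bounding Excess Risk by Splitting the Sample Space}

We first fix notation and review the existing route to \eqref{eq:main}. We then introduce our argument in a noiseless example and give it in general.

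\subsection{Setting}

The pair $(X,Y)$ has an arbitrary law with $Y\in\{-1,1\}$, and $f^*=\E[Y|X]$. A predictor $f$ is any square-integrable function of $X$. We write $\norm{f}=\E[f^2]^{1/2}$ and set $\sign0=1$. We take $f$ and $f^*$ to be nonzero, so that their angle $\theta\in[0,\pi]$ is defined by
\[
\E[ff^*]=\norm{f}\,\norm{f^*}\cos\theta .
\]
Throughout, $\bar\theta=\min\{\theta,\pi/2\}$ and $D=\{\sign f\ne\sign f^*\}$.

\subsection{Reviewing the existing argument}

The shortest earlier proof that we know is that of \citet{VLR}, with the textbook proof of \eqref{eq:plugin} in place of their citation. After writing the excess risk as an integral, it proceeds in three stages. First, it bounds the integrand by a regression residual and applies Cauchy--Schwarz, which gives \eqref{eq:plugin}. Second, it introduces the predictors $tf$, $t>0$, and transfers each of their bounds to $f$. Third, it minimizes over $t$ and identifies the result with a sine by a projection lemma.

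Our proof starts from the same integral and finishes in one stage. It has no residual, no auxiliary predictor and no parameter to optimize.

\subsection{Removing the noise: a first example}

Suppose that $Y$ is determined by $X$. Then $f^*=Y$ and $\ex(f)=\P(D)$. Since $fY\le0$ on $D$, Cauchy--Schwarz gives
\[
\cos\theta\le\frac{\E[fY\one_{D^c}]}{\norm f}\le\sqrt{\P(D^c)}.
\]
For acute $\theta$, the identity $\P(D)+\P(D^c)=1$ then forces $\P(D)\le\sin^2\theta$. This is the second moment inequality. With noisy labels, the quantity to divide between $D$ and $D^c$ is $\norm{f^*}^2$.

\subsection{The general angle bound}

\begin{theorem}[{\citealp[Theorem 1]{VLR}}]\label{thm:main}
If $\theta\le\pi/2$, then $\ex(f)\le\norm{f^*}\sin\theta$. If $\theta>\pi/2$, then $\ex(f)\le\norm{f^*}$.
\end{theorem}

\begin{proof}
We have $\one\{Y\ne s\}=(1-Ys)/2$ for $s=\pm1$, and $ff^*\le0$ on $D$. Conditioning on $X$, and applying Cauchy--Schwarz at the end of each line, we get
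\begin{align}
\ex(f)&=\tfrac12\E\big[f^*(\sign f^*-\sign f)\big]=\E\big[|f^*|\one_D\big]\le\norm{f^*\one_D},\label{eq:wrong}\\
\norm{f^*}\cos\theta&=\frac{\E[ff^*]}{\norm f}\le\frac{\E[ff^*\one_{D^c}]}{\norm f}\le\norm{f^*\one_{D^c}}.\label{eq:right}
\end{align}
The first line settles the case $\theta>\pi/2$. Otherwise both left sides are nonnegative, and adding the squares of the two lines gives $\ex(f)^2+\norm{f^*}^2\cos^2\theta\le\norm{f^*}^2$.
\end{proof}

\begin{remark}
\citet{VLR} introduce the angle through an infimum over rescalings. For unit vectors $u,v$ at angle $\theta$, we have $\norm{tu-v}^2=(t-\cos\theta)^2+\sin^2\theta$. Their angle is therefore the usual one, and the bound $\inf_{t>0}\norm{tf-f^*}$ reached in their proof equals $\norm{f^*}\sin\bar\theta$. So Theorem \ref{thm:main} is their bound in full, and \eqref{eq:plugin} becomes a consequence of it.
\end{remark}

\begin{remark}
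The second case cannot be improved. Given $m\in(0,1]$ and $\theta\in(\pi/2,\pi]$, take $f^*\equiv-m$ and $f=\one_A$, where $\P(A)=\cos^2\theta$. The angle is $\theta$ and the signs always differ, so $\ex(f)=m=\norm{f^*}$.
\end{remark}

\subsection{Tightening the bound}

Write $\delta=\norm{f^*\one_D}$. Since $\delta^2=\norm{f^*}^2-\norm{f^*\one_{D^c}}^2$, inequality \eqref{eq:right} shows that
\begin{equation}\label{eq:delta}
\delta\le\norm{f^*}\sin\bar\theta .
\end{equation}
In \eqref{eq:wrong}, we discarded a factor of $\sqrt{\P(D)}$. Keeping it gives the optimal bound.

\begin{theorem}\label{thm:sharp}
Let $m=\norm{f^*}$. If $\theta<\pi/2$, then
\[
\ex(f)\le m\sin\theta\,\sqrt{1-m^2\cos^2\theta}.
\]
For every $m\in(0,1]$ and $\theta\in[0,\pi/2)$, some law and some predictor attain equality.
\end{theorem}

\begin{proof}
By Cauchy--Schwarz, $\ex(f)\le\delta\sqrt{\P(D)}$. Since $|f^*|\le1$, inequality \eqref{eq:right} gives $\P(D^c)\ge m^2\cos^2\theta$. Together with \eqref{eq:delta}, this proves the bound.

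For equality at $\theta=0$, take $f=f^*\equiv m$. For $\theta>0$, put $p=1-m^2\cos^2\theta\in(0,1)$ and let $X$ take two values, with
\[
(f^*,f)=\begin{cases}(1,\,1)&\text{with probability }1-p,\\ (-m\sin\theta/\sqrt p,\;0)&\text{with probability }p.\end{cases}
\]
Here $|f^*|\le1$ because $p-m^2\sin^2\theta=1-m^2\ge0$, so $f^*$ is the conditional expectation of a label. We have $\norm{f^*}=m$ and $\E[ff^*]/\norm f=\sqrt{1-p}=m\cos\theta$, while $\ex(f)=\sqrt p\,m\sin\theta$.
\end{proof}

The quantity $\delta$ also solves a minimization that \citet{VLR} set aside as intractable. Let $C_f$ be the cone of predictors with the same sign as $f$ almost surely. Then
\begin{equation}\label{eq:cone}
\inf_{g\in C_f}\norm{g-f^*}=\delta .
\end{equation}
Indeed, every $g\in C_f$ has $|g-f^*|\ge|f^*|$ on $D$, and the predictors $f^*\one_{D^c}+tf\one_D\in C_f$ approach the value $\delta$ as $t\downarrow0$.

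Smaller bounds are available when $f^*$ is rarely near zero.

\begin{definition}
Let $\alpha\in[0,1)$ and $\gamma=\alpha/(1-\alpha)$. The \emph{$\alpha$-noise condition} with constants $c,C>0$ requires $\P(|f^*|<\ep)\le C\ep^\gamma$ for $0<\ep<c$. For $\alpha=1$, it requires $|f^*|\ge c$ almost surely.
\end{definition}

\begin{theorem}\label{thm:margin}
Under the $\alpha$-noise condition, there is a constant $K=K(\alpha,c,C)$ such that
\[
\ex(f)\le K\delta^{2/(2-\alpha)}\le K\big(\norm{f^*}\sin\bar\theta\big)^{2/(2-\alpha)}.
\]
For $0<\alpha<1$, neither bound on $\ex(f)$ holds in general with a larger exponent.
\end{theorem}

\noindent\textit{See Appendix A.1.}

\begin{remark}
By \eqref{eq:cone}, these are the two bounds in Theorem 4 of \citet{VLR}, except that the exponent printed there is $1+\alpha$. The exponents agree for $\alpha\in\{0,1\}$. In between, $1+\alpha>2/(2-\alpha)$, so the printed exponent needs correcting. The value $2/(2-\alpha)$ is the one that \citet[Theorem 3]{BJM} give for the square loss.
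\end{remark}

\section{Bounding the Angle under Constrained Least Squares}

We now turn to the angle that a learning procedure produces. Let $X\in\mathbb R^d$ have second moment matrix $\Sigma=\E[XX^\top]$. Let $\beta^*$ minimize $\E(Y-\langle\beta,X\rangle)^2$ over $\mathbb R^d$, and let $\tilde\beta$ minimize it over the Euclidean ball $|\beta|\le r$, where $r>0$. We take both to be nonzero and write $\theta(\tilde\beta,\beta^*)$ for their Euclidean angle.

The original proof of the next result solves for $\tilde\beta$, diagonalizes $\Sigma$ and maximizes over a Lagrange multiplier. The first-order condition alone is enough.

\begin{theorem}[{\citealp[Theorem 5]{VLR}}]
We have $\sin\theta(\tilde\beta,\beta^*)\le\inf_{a\ge0}\norm{a\Sigma-I}_{\mathrm{op}}$.
\end{theorem}

\begin{proof}
Put $e=\beta^*-\tilde\beta$. If $e=0$ the left side is $0$, and if $\Sigma$ is singular the right side is $1$, so assume neither. The gradient of the loss at $\tilde\beta$ is $-2\Sigma e$, so optimality on the ball gives $\Sigma e=\lambda\tilde\beta$ with $\lambda\ge0$. Then $\lambda\langle\tilde\beta,e\rangle=e^\top\Sigma e>0$, and hence $|e|\le|\tilde\beta+e|=|\beta^*|$. The distance from $\beta^*$ to the line spanned by $\tilde\beta$ is therefore, for every $a\ge0$,
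\[
|\beta^*|\sin\theta(\tilde\beta,\beta^*)\le|\beta^*-(1+a\lambda)\tilde\beta|=|(I-a\Sigma)e|\le\norm{a\Sigma-I}_{\mathrm{op}}\,|\beta^*|.\qedhere
\]
\end{proof}

\section{Conclusion}

We derived the angle bound from the fact that excess risk and correlation draw on disjoint parts of $f^*$. This removes the comparison with regression error and the search over rescalings. It also exposes the factor $\sqrt{\P(D)}$ that the bound leaves out, and restoring that factor gives the exact worst case at every acute angle.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:margin}}

\begin{proof}
The second inequality follows from \eqref{eq:delta}. For the first, we use the standard truncation of $|f^*|$, as in \citet{BJM} and \citet{AT}. By \eqref{eq:wrong}, we may assume $\delta>0$. Splitting $D$ according to whether $|f^*|<\ep$ gives, for every $\ep>0$,
\[
\ex(f)=\E\big[|f^*|\one_D\big]\le\ep\,\P(|f^*|<\ep)+\delta^2/\ep .
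\]
If $\alpha=1$, take $\ep=c$ and $K=1/c$. If $\alpha<1$, put $C'=\max\{C,c^{-\gamma}\}$, so that $\P(|f^*|<\ep)\le C'\ep^\gamma$ for all $\ep>0$. Taking $\ep=\delta^{2/(\gamma+2)}$ gives the claim with $K=C'+1$, because
\[
\frac{2(\gamma+1)}{\gamma+2}=\frac{2}{2-\alpha}.
\]

For optimality, fix $0<\alpha<1$. Let $X\in(0,1]$ have $\P(X<x)=x^\gamma$ for $0<x\le1$, and let $f^*=X$. The noise condition holds with $c=C=1$. Let $f=-X$ when $X<\ep$, and $f=X$ otherwise. Then
\[
\ex(f)=\frac{\gamma}{\gamma+1}\,\ep^{\gamma+1},\qquad
\delta^2=\frac{\gamma}{\gamma+2}\,\ep^{\gamma+2},\qquad
\norm{f^*}\sin\bar\theta\le\norm{f-f^*}=2\delta .
\]
Thus $\ex(f)$ is a fixed positive multiple of $\delta^{2/(2-\alpha)}$, and letting $\ep\downarrow0$ rules out a larger exponent in either bound.
\end{proof}

\end{document}
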